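# ON THE REMAINDER OF THE CONICAL DEVELOPMENT AND THE COST OF MINIMIZING A CONVEX FUNCTION IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ. Sous des hypothèses de croissance et de régularité au minimum, on détermine l'ordre du nombre d'appels à un oracle de sous-gradient dont une méthode déterministe a besoin pour minimiser une fonction convexe sur un espace de Hilbert de dimension infinie. Cet ordre est une puissance de $\log(1/\varepsilon)$.

ABSTRACT. We determine the cost of minimizing a convex function on a Hilbert space through a subgradient oracle, when estimates on its development at the minimizer are known. Suppose that the function grows quadratically and that its conical remainder is at most quadratic. Suppose also that its subdifferential at the minimizer is a polytope, or is a neighborhood of $0$ in a closed subspace. Then, from a sufficiently good starting point, $O(\log^2(1/\varepsilon))$ calls give accuracy $\varepsilon$, whatever the dimension. No active manifold is needed. If instead the function has matching upper and lower estimates of doubling type along $k$ unknown orthogonal subspaces, $O(\log^k(1/\varepsilon))$ calls suffice. Both orders are optimal for deterministic methods in infinite dimension.

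**1. Introduction.** C. Lemaréchal and C. Sagastizábal [9] studied upper and lower bounds on the remainder in the first order development of a convex function, with fast algorithms in view. D. Azé [1] carried their results over to normed spaces, as a duality between conical differentiability and metric well-setness. We ask what such bounds, which are centered at a minimizer, are worth to an algorithm that sees only values and subgradients. In $\mathbb R^n$, cutting plane methods need $O(n\log(1/\varepsilon))$ calls [12], so the question concerns large or infinite dimension.

There, quadratic growth alone leaves a worst case of order $1/\varepsilon$ [12]. Linear convergence is known for sharp minima [13] (see [3] for a dimension dependent superlinear method) and for piecewise smooth functions [11], [15]. The result closest to our first theorem is due to D. Davis and L. Jiang [5]. They obtain locally $O(\log^3(1/\varepsilon))$ calls, independently of the dimension, under quadratic growth and regularity conditions along a smooth active manifold. D. Davis, D. Drusvyatskiy and L. Jiang [4] obtain nearly linear convergence for smooth functions with quartic growth. The result closest to our second theorem is due to J. Kelner et al. [7]. They give upper and lower bounds for sums of smooth strongly convex functions acting separately on unknown orthogonal subspaces.

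We show that, for convex functions, neither smoothness, nor a manifold, nor separability is needed. Assume quadratic growth with constant $\mu$ and a quadratic remainder with constant $\beta$. Assume that the subgradients near the minimizer are bounded by $L$, and that the subdifferential at the minimizer contains the ball of radius $r$ of its closed linear span. Then the local complexity, as $\varepsilon\to0$, is of exact order
$$(L/r)^2\,(\beta/\mu)\,\log^2(1/\varepsilon),$$
provided the two ratios exceed absolute constants. The upper bound $O(\log^2(1/\varepsilon))$ also holds without strict complementarity when the subdifferential is a polytope. We then introduce functions of depth $k$ with constant $\kappa$, a class which allows several orders of growth and non-isolated minimizers. For fixed $k$, large $\kappa$ and small $\varepsilon$, their complexity is of exact order $(\kappa^2\log(1/\varepsilon))^k$.

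Our methods are given the numerical constants of the class, but not the minimal value or any of the subspaces. Unlike [5], we do not treat nonconvex functions. Our lower bounds concern deterministic methods.

Several ingredients are classical. Projections onto level sets of a cutting plane model come from [13] and [8]. Long steps along a chord of a ravine go back to [6], and nested loops for several scales are used in [7]. The reduction of lower bounds to functions that reveal one coordinate per call follows [12] and [2].

Section 2 contains the definitions and two lemmas on projections. Upper estimates are proved in section 3 and lower estimates in section 4.

**2. Notations and preliminary results.** Throughout, $H\ne\{0\}$ is a real Hilbert space and $B(x,r)$ is a closed ball. For a closed subspace $V$, we write $B_V$ for its unit ball and $\Pi_V$ for the orthogonal projection onto it. We set $d(x,\emptyset)=+\infty$. The letter $C$ denotes absolute constants.

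The function $f:H\to\mathbb R$ is convex and continuous, with minimal value $m_f$ and a nonempty set of minimizers $S_f$. A *call* at $w$ returns $f(w)$ and some $g_w\in\partial f(w)$. A *deterministic method* chooses each point to be queried from its initial data and the previous answers. An *$\varepsilon$-solution* is a point $w$ with $f(w)\le m_f+\varepsilon$.

For $\bar x\in S_f$, let $\sigma_{\bar x}$ be the support function of $\partial f(\bar x)$. The conical remainder and the critical cone are
$$\mathcal R_{\bar x}(h)=f(\bar x+h)-m_f-\sigma_{\bar x}(h)\ge0,\qquad K_{\bar x}=\{h:\sigma_{\bar x}(h)=0\}.$$

**Definition 1.** Let $R>0$, $0<r\le L$, $0<\mu\le\beta$ and $0<\tau\le1$. We call $\bar x\in S_f$ a *quadratic minimum* with these constants if:

a) for $x\in B(\bar x,R)$ one has $f(x)\ge m_f+\mu\|x-\bar x\|^2$ and $\partial f(x)\subset LB_H$;

b) $\mathcal R_{\bar x}(h)\le\beta\|h\|^2$ for all $h\in K_{\bar x}$ with $\|h\|\le R$;

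c) there are an orthogonal decomposition $H=V\oplus U$ and $z_0\in B_U$ such that
$$rB_V\subset\partial f(\bar x)\quad\text{and}\quad z_0+\tau B_U\subset K_{\bar x}.$$

Condition b) is the quadratic bound of [9] and [1, Corollary 3.2], required only on the critical cone.

**Example 1.**

a) If $rB_V\subset\partial f(\bar x)\subset V$, then condition c) holds with $z_0=0$ and $\tau=1$. In finite dimension this is the case $0\in\operatorname{ri}\partial f(\bar x)$.

b) Condition c) holds for some $r,\tau$ whenever $\partial f(\bar x)$ is a polytope. Let $V$ be the span of the smallest face containing $0$. Take $z_0$ orthogonal to that face, with negative inner product against the other vertices. Thus a finite maximum of convex $C^{1,1}$ functions has a quadratic minimum at $\bar x$ as soon as it grows quadratically from $\bar x$.

c) On $\mathbb R^n$, let $f$ be $C^2$-partly smooth at $\bar x$ in the sense of [10], with quadratic growth and $0\in\operatorname{ri}\partial f(\bar x)$. Then $K_{\bar x}$ is the tangent space to the active manifold. For $h$ in this space, $\bar x+h$ is within $O(\|h\|^2)$ of the manifold, so $\bar x$ is a quadratic minimum.

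d) The function $(\|v\|^2+\|u\|^4)^{1/2}$ on $V\oplus U$ has a quadratic minimum at $0$. It is differentiable at every other point, so there is no manifold of kinks tangent to $U$.

The next definition describes nested ravines $M_j$. Along $M_j$, the function $\log(f-m_f)$ varies slowly on the scale of the distance to $M_{j+1}$.

**Definition 2.** Let $k\ge1$ be an integer, $\kappa\ge1$ and $\Omega\subset H$. We say that $f$ has *depth $k$ with constant $\kappa$* on $\Omega$ if there are nonempty closed sets $H=M_0\supset M_1\supset\dots\supset M_k$, with $M_k\subset S_f$, having the following property. For $0\le j<k$, $w\in\Omega$, $g\in\partial f(w)$ and $a=d(w,M_{j+1})$,
$$a\,\langle g,y-y'\rangle\le\kappa\,(f(w)-m_f)\,\|y-y'\|\quad\text{for all }y,y'\in M_j\cap B(w,a/\kappa).\tag{1}$$

This property follows from two-sided estimates at a minimizer. All moduli below are nonnegative and nondecreasing.

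**Proposition 2.1.** *Let $H=H_1\oplus\dots\oplus H_k$ be an orthogonal decomposition, and write $h_i=\Pi_{H_i}h$. Let $\bar x\in S_f$ and $\Lambda\ge1$. Assume that*
$$\sum_i\alpha_i(\|h_i\|)\le f(\bar x+h)-m_f\le\sum_i\omega_i(\|h_i\|)\quad\text{for }\|h\|\le2D,\tag{2}$$
*where $\omega_i(2t)\le\Lambda\alpha_i(t)$ on $[0,D]$. Then $f$ has depth $k$ with constant $2\Lambda\sqrt k$ on $B(\bar x,D)$.*

*Proof.* Let $w=\bar x+h$ with $\|h\|\le D$, and let $g\in\partial f(w)$. Choose $h'$ with $\|h'_i\|\le\|h_i\|$ and $\langle g_i,h_i'\rangle=\|g_i\|\|h_i\|$ for all $i$. Then
$$\sum_i\|g_i\|\|h_i\|\le f(w+h')-f(w)\le\sum_i\omega_i(2\|h_i\|)\le\Lambda(f(w)-m_f).$$
Let $M_j$ be the set of those $x$ for which at least $j$ components of $x-\bar x$ vanish. Suppose $a=d(w,M_{j+1})>0$, and let $I$ index the $j$ smallest of the numbers $\|h_i\|$. Then $\|h_i\|\ge a/\sqrt k$ for $i\notin I$.

Hence, if $y\in M_j$ is within $a/(2\sqrt k)$ of $w$, the vanishing components of $y-\bar x$ are exactly those in $I$. For two such points $y,y'$ we get
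$$a\langle g,y-y'\rangle\le a\sum_{i\notin I}\|g_i\|\,\|y-y'\|\le\Lambda\sqrt k\,(f(w)-m_f)\|y-y'\|.\qquad\square$$

**Example 2.** Proposition 2.1 applies when $f(\bar x+h)-m_f$ lies between two positive multiples of $\sum_i\|h_i\|^{p_i}$ for small $h$. This holds on $\mathbb R^n$ for $\sum_{i\le k}\|A_i(x-\bar x)\|^{p_i}$, where $1\le p_1<\dots<p_k$ and the matrices $A_i$ have no common kernel. One takes $H_i=N_{i-1}\ominus N_i$, with $N_0=\mathbb R^n$ and $N_i=\bigcap_{j\le i}\ker A_j$.

In the language of [1], the next result concerns functions that are metrically well-set and conically differentiable at their minimizers, with comparable moduli. The minimizer need not be unique.

**Proposition 2.2.** *Let $\Omega=\{x:d(x,S_f)\le D\}$. Assume that on $\Omega$ the subgradients are bounded by $L$ and $f\ge m_f+\alpha(d(\cdot,S_f))$. Assume that, for some closed subspace $V$, some $r>0$ and all $\bar x\in S_f$,*
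$$rB_V\subset\partial f(\bar x)\subset V,\qquad\mathcal R_{\bar x}(h)\le\omega(\|h\|)\ \text{ for }\|h\|\le2D.$$
*If $\omega(2t)\le\Lambda\alpha(t)$ on $[0,D]$, then $f$ has depth $2$ with constant $\max(1,L/r,\Lambda)$ on $\Omega$.*

*Proof.* Put $M_2=S_f$ and $M_1=\bar x+V^\perp$ for some $\bar x\in S_f$. We have $f-m_f\ge r\,d(\cdot,M_1)$. This gives $M_2\subset M_1$, and (1) for $j=0$.

Now let $\bar x$ be the projection of $w\in\Omega$ onto $S_f$, and let $a=\|w-\bar x\|$. For a unit vector $u\in V^\perp$, the function $\sigma_{\bar x}$ is invariant under translation by $au$. So, for $g\in\partial f(w)$,
$$a\langle g,u\rangle\le f(w+au)-f(w)\le\mathcal R_{\bar x}(w-\bar x+au)\le\omega(2a)\le\Lambda(f(w)-m_f).\qquad\square$$

In the next two lemmas, $P_0\supset\dots\supset P_{T-1}$ are nonempty closed convex sets and $x_0\in H$. The point $x_{t+1}$ is the projection of $x_t$ onto $P_t$, and $d_t=\|x_{t+1}-x_t\|$.

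**Lemma 2.3.** *For $0\le s<t\le T$ and $p\in P_{t-1}$,*
$$\|x_s-p\|^2-\|x_t-p\|^2=2\Big\langle x_s-x_t,\frac{x_s+x_t}2-p\Big\rangle\ge\sum_{s\le i<t}d_i^2.\tag{3}$$

*Proof.* Add the projection inequalities $\|x_i-p\|^2-\|x_{i+1}-p\|^2\ge d_i^2$. $\square$

**Lemma 2.4.** *Assume that $0<\delta\le d_t\le D$ for all $t<T$. If $A\ge1$ and $T>17A^2(1+\log_2(D/\delta))$, there are $s<t<T$ with*
$$\|x_s-x_t\|>A(d_s+d_t).$$

*Proof.* Some interval $[a,2a)$, with $a=2^i\delta$, contains $d_t$ for more than $17A^2$ indices. Let $s$ and $t$ be the first and the last of them. Taking $p=x_t$ in (3) gives
$$\|x_s-x_t\|^2>16A^2a^2>A^2(d_s+d_t)^2.\qquad\square$$

Lemma 2.4 drives both methods. A short projection step can only occur near a ravine. So logarithmically many steps produce a chord that is long compared with the distances from its ends to the ravine, and this chord reveals a direction of the ravine.

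**3. Upper estimates on the number of calls.** We prove here that a quadratic minimum is found in $O(\log^2(1/\varepsilon))$ calls, and the minimum of a function of depth $k$ in $O(\log^k(1/\varepsilon))$ calls.

Both methods maintain numbers $l$ and $\Delta>0$ such that $l\le m_f$ and some queried point has value at most $l+\Delta$. They work in *rounds*, during which $c=l+\Delta/2$. A round is interrupted by a *success* as soon as a queried point has value at most $l+3\Delta/4$. Since $c-m_f\le\Delta/2$, every other point $w$ queried in the round satisfies
$$f(w)-c>\Delta/4,\qquad f(w)-m_f\le3(f(w)-c).\tag{4}$$
A round may also end in a *failure*, which we shall show to imply $m_f>l+\Delta/4$. In that case $l$ is replaced by $l+\Delta/4$. After a success or a failure, $\Delta$ is replaced by $3\Delta/4$. The two properties of $(l,\Delta)$ are preserved.

For a list $W$ of queried points satisfying (4) and for $0<\theta\le1$, set
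$$P_\theta(W)=\{p:\ \theta(f(w)-c)+\langle g_w,p-w\rangle\le0\ \text{ for all }w\in W\}.$$
This polyhedron decreases when $\theta$ or $W$ increases, and it contains $\{f\le c\}$.

**Theorem 3.1.** *There is a deterministic method with the following property. Let $f$ have a quadratic minimum, and let $f(x^0)-m_f\le\Delta_0\le\mu R^2/25$. Given $x^0$, $\Delta_0$, the constants of Definition 1 and $\varepsilon\in(0,\Delta_0)$, the method finds an $\varepsilon$-solution in at most*
$$C\,\frac{L^2}{r^2}\,\frac{\beta}{\mu\tau^2}\,\log\frac{2\Delta_0}{\varepsilon}\,\log\frac{L^2}{\mu\varepsilon}$$
*calls.*

*Proof.* Start with $l=f(x^0)-\Delta_0$ and $\Delta=\Delta_0$, and stop when $\Delta\le\varepsilon$. Condition a) gives $L\ge\mu R$, so $L^2/(\mu\Delta)\ge25$ throughout.

At the beginning of a round, let $y$ be the best point queried so far, and set
$$\rho=\sqrt{\Delta/\mu},\qquad a=\tfrac14\sqrt{\Delta/\beta},\qquad b=\tau a,\qquad A=6L/r,$$
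$$T=1+\big\lfloor17A^2\big(1+\log_2(32L\rho/\Delta)\big)\big\rfloor.$$
By a) and convexity, $\|y-\bar x\|\le\rho$. Hence $B(y,4\rho)\subset B(\bar x,R)$.

A *sweep* from a point $x_0$ consists of three operations.

1. For $t=0,\dots,T-1$, query $x_t$ and let $x_{t+1}$ be its projection onto $P_1(x_0,\dots,x_t)$.
2. Choose $s<t<T$ with $\|x_s-x_t\|>A(d_s+d_t)$.
3. With $n=(x_s-x_t)/\|x_s-x_t\|$, output $x^+=\frac12(x_s+x_t)-\frac b2n$.

The round performs $1+\lfloor16\rho^2/b^2\rfloor$ sweeps. The first starts from $y$, and each later one starts from the preceding output. Failure is declared if a polyhedron is empty, if a computed point leaves $B(y,4\rho)$, or if all the sweeps are completed.

As long as the round continues, $d_t\le8\rho$ and $d_t\ge(f(x_t)-c)/L$. From (4) and $rB_V\subset\partial f(\bar x)$ we obtain
$$d_t\ge\frac{\Delta}{4L},\qquad d_t\ge\frac r{3L}\|\Pi_V(x_t-\bar x)\|.$$
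By the first inequality and Lemma 2.4, operation 2 is possible. By the second, $\|\Pi_Vn\|\le1/2$, and so $\|\Pi_Un\|\ge1/2$.

Suppose that $m_f\le l+\Delta/4$. We show that failure is impossible. Put $z=\bar x+az_0$, so that $\|y-z\|\le2\rho$. By b) and c), on the disc $z+bB_U$ we have
$$f\le m_f+\beta(2a)^2\le c.$$
All the polyhedra therefore contain this disc, and no projection increases the distance to $z$. Letting $p$ range over the disc in (3) gives
$$\Big\langle n,\frac{x_s+x_t}2-z\Big\rangle\ge b\|\Pi_Un\|\ge\frac b2.$$
It follows that
$$\|x^+-z\|^2\le\Big\|\frac{x_s+x_t}2-z\Big\|^2-\frac{b^2}4\le\|x_0-z\|^2-\frac{b^2}4.$$
So all computed points stay in $B(z,2\rho)\subset B(y,4\rho)$, and at most $16\rho^2/b^2$ sweeps can be completed. The round ends in a success.

There are at most $C\log(2\Delta_0/\varepsilon)$ rounds. Each has at most $257\beta/(\mu\tau^2)$ sweeps, and each sweep makes $T\le C(L/r)^2\log(L^2/(\mu\varepsilon))$ calls. $\square$

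We turn to functions of depth $k$. The widths of the ravines are now unknown, so the length of a long step cannot be prescribed. We obtain the long steps by increasing $\theta$.

For the rest of this section we make the following assumption.

(A) *One has $d(x^0,S_f)\le R$ and $0<\varepsilon<LR$. On $\Omega=B(x^0,4R)$, the subgradients of $f$ are bounded by $L$, and $f$ has depth $k$ with constant $\kappa$.*

Set
$$\gamma=\frac1{12k\kappa},\qquad T=1+\big\lfloor68\gamma^{-2}\big(1+\log_2(32kLR/\varepsilon)\big)\big\rfloor.$$
Within a round, we define procedures $\mathcal A_1,\dots,\mathcal A_k$ recursively.

- $\mathcal A_1(x)$ queries $x$.
- $\mathcal A_{j+1}(x)$ starts from $x_0=x$. For $t=0,\dots,T-1$, it runs $\mathcal A_j(x_t)$ and lets $x_{t+1}$ be the projection of $x_t$ onto $P_{j/k}(W_t)$. Here $W_t$ lists all the points queried since the beginning of this run of $\mathcal A_{j+1}$.

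Thus $\mathcal A_j(x)$ makes $T^{j-1}$ calls, the first of them at $x$.

**Proposition 3.2.** *Assume (A) and $\Delta>\varepsilon$. Suppose that a run of $\mathcal A_j(x)$ is completed without a success, and that all its points lie in $\Omega$. If $W$ is the list of its queries, then*
$$d(x,P_{j/k}(W))\ge\gamma\,d(x,M_j).$$

*Proof.* We argue by induction on $j$. By (1) and (4),
$$\|g_x\|\,d(x,M_1)\le3\kappa(f(x)-c).$$
The distance from $x$ to $P_{1/k}(x)$ is $(f(x)-c)/(k\|g_x\|)$, which is infinite if $g_x=0$. This proves the case $j=1$.

Assume the result for some $j<k$, and consider a run of $\mathcal A_{j+1}(x)$. Put
$$a=d(x,M_{j+1}),\qquad\eta=d(x,P_{(j+1)/k}(W)),$$
and suppose that $\eta<\gamma a$. Let $p$ be the projection of $x$ onto $P_{(j+1)/k}(W)$. Every point of the run, at every level of the recursion, is obtained from $x$ by successive projections onto convex sets containing $p$. So all these points lie in $B(p,\eta)$. In particular,
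$$d(w,M_{j+1})\ge a-2\eta\ge a/2\quad\text{for all }w\in W.\tag{5}$$

The steps $d_t=\|x_{t+1}-x_t\|$ of the outer loop satisfy $\varepsilon/(4kL)\le d_t\le8R$. By the induction hypothesis they also satisfy $d_t\ge\gamma\,d(x_t,M_j)$. Lemma 2.4, with $A=2/\gamma$, gives $s<t<T$ such that
$$\|x_s-x_t\|>2\big(d(x_s,M_j)+d(x_t,M_j)\big).$$
Choose $y_s,y_t\in M_j$ with
$$\|x_s-y_s\|+\|x_t-y_t\|<\tfrac12\|x_s-x_t\|\le\eta.$$
Then $y_s\ne y_t$, and the unit vector $u$ in the direction of $y_s-y_t$ makes an angle less than $\pi/6$ with $x_s-x_t$. Hence
$$\langle x_s-x_t,u\rangle\ge\tfrac12\|x_s-x_t\|>0.\tag{6}$$

For each $w\in W$, both $y_s$ and $y_t$ are within $3\eta$ of $w$, and $3\eta\le d(w,M_{j+1})/\kappa$ by (5). So (1), (4) and (5) give
$$\langle g_w,u\rangle\le\frac{6\kappa}a\,(f(w)-c).$$
Since $2\gamma\cdot6\kappa=1/k$, it follows that $p+2\gamma au\in P_{j/k}(W)$. Applying (3) to this point and using (6), we get
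$$\gamma a\|x_s-x_t\|\le2\gamma a\langle x_s-x_t,u\rangle\le\Big\langle x_s-x_t,\frac{x_s+x_t}2-p\Big\rangle\le\eta\|x_s-x_t\|.$$
This contradicts $\eta<\gamma a$. $\square$

**Theorem 3.3.** *There is a deterministic method which, given only $x^0,R,L,k,\kappa$ and $\varepsilon$, finds an $\varepsilon$-solution of every function satisfying (A) in at most*
$$\Big(Ck^2\kappa^2\log\frac{2kLR}\varepsilon\Big)^k$$
*calls.*

*Proof.* Besides $(l,\Delta)$, the method maintains a queried point $y$ and a radius $\rho$ such that
$$d(y,S_f)\le\rho,\qquad B(y,4\rho)\subset\Omega.\tag{7}$$
Initially $y=x^0$, $\rho=R$, $\Delta=LR$ and $l=f(x^0)-LR$. The method stops when $\Delta\le\varepsilon$ or $L\rho\le\varepsilon$. In both cases the best queried point is an $\varepsilon$-solution.

A round starts from $z_0=y$. For $t=0,\dots,\lfloor4/\gamma^2\rfloor$, it runs $\mathcal A_k(z_t)$, with list of queries $W$, and computes $e_t=d(z_t,P_1(W))$.

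- If $e_t\le\gamma\rho/2$, the round ends and $(y,\rho)$ is replaced by $(z_t,\rho/2)$.
- Otherwise $z_{t+1}$ is the projection of $z_t$ onto $P_1(W)$.

Failure is declared if, at any level, a required projection does not exist or lies outside $B(y,2\rho)$. It is also declared if the loop is completed.

When $e_t\le\gamma\rho/2$, Proposition 3.2 gives $d(z_t,S_f)\le d(z_t,M_k)\le\rho/2$. Moreover $B(z_t,2\rho)\subset B(y,4\rho)$. So (7) is preserved, whether or not $c\ge m_f$.

Suppose that $m_f\le c$, and let $\bar x$ be the projection of $y$ onto $S_f$. All the polyhedra contain $\bar x$. Hence all projections exist and lie in $B(\bar x,\rho)\subset B(y,2\rho)$, and $\sum_te_t^2\le\rho^2$. The loop cannot be completed with $e_t>\gamma\rho/2$ at each step. Thus a failure implies $m_f>c>l+\Delta/4$, as required.

Each round multiplies $\Delta$ by $3/4$ or $\rho$ by $1/2$. So there are at most $C\log(2LR/\varepsilon)$ rounds, each making at most $5\gamma^{-2}T^{k-1}$ calls. $\square$

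**4. Lower estimates on the number of calls.** We now prove that Theorem 3.1 for $\tau=1$, and Theorem 3.3 for fixed $k$, are optimal up to constant factors. In this section $H$ is infinite dimensional.

**Definition 3.** A function $F:\ell^2\to\mathbb R$ is a *chain* if $F=\sup_tF_t$, where $0\le F_1\le F_2\le\cdots$, each $F_t$ is a convex function of the first $t$ coordinates, and
$$F(y)=F_t(y)\quad\text{whenever }y_i=0\text{ for all }i\ge t.$$

A chain is convex, finite and lower semicontinuous, hence continuous. Sums and maxima of two chains are chains. The following lemma is the resisting oracle of [12] and [2].

**Lemma 4.1.** *Let $F$ be a chain, and let $e_1,\dots,e_n\in H$ be orthonormal, with $n\ge0$. For every deterministic method, these vectors extend to an orthonormal sequence $(e_i)$ with the following property. Put $Jx=(\langle x,e_i\rangle)_i$ and*
$$f(x)=F(Jx)+\|x-J^*Jx\|.\tag{8}$$
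*Then, for suitable answers of an oracle for $f$, the $t$-th query $x_t$ satisfies $(Jx_t)_i=0$ for all $i\ge n+t$.*

*Proof.* On receiving $x_t$, choose a unit vector $e_{n+t}$ orthogonal to $x_1,\dots,x_t$ and to the earlier $e_i$. This rule gives the stated property, and it determines $Jx_t$ and $w=x_t-J^*Jx_t$ at time $t$.

A subgradient $g$ of $F_{n+t}$ at $Jx_t$ is a subgradient of $F$ there, and it is supported on the first $n+t$ coordinates. Return the value $F(Jx_t)+\|w\|$ and the vector $J^*g+w/\|w\|$, omitting the last term if $w=0$. These answers do not depend on later choices and are correct for (8). $\square$

Fix $\kappa\ge2$ and put $q=(1-\kappa^{-2})^{1/2}$. Then
$$e^{-1/\kappa^2}\le q\le e^{-1/(2\kappa^2)},\qquad1-q\ge1/(2\kappa^2).\tag{9}$$
For $\xi\in\ell^2$ define
$$N_t(\xi)=\Big(\kappa^{-2}\sum_{i<t}\xi_i^2+\xi_t^2\Big)^{1/2}+|\xi_t|,\qquad N=\sup_tN_t.$$
Then $N$ is a norm and $\|\xi\|/\kappa\le N(\xi)\le2\|\xi\|$. From index $i$ to $i+1$, the expression under the root changes by $\xi_{i+1}^2-q^2\xi_i^2$. Consequently, if $|\xi_{i+1}|\le q|\xi_i|$ for all $i\ge t$, then
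$$N_{t'}(\xi)\le N_t(\xi)-\frac{|\xi_t|}{2\kappa^2}\quad\text{for all }t'>t.\tag{10}$$

The next lemma replaces each coordinate of a chain by a long block of coordinates, at the price of one more ravine.

**Lemma 4.2.** *Let $F$ be a chain such that every $F_t$ is $L_s$-Lipschitz in the $s$-th coordinate. Let $m_s\ge0$ be integers such that $L_s\le q^{m_s}/(4\kappa^3)$ whenever $m_s\ge1$. Divide the coordinates of $\ell^2$ into consecutive blocks of lengths $m_s+1$.*

*Then there are a closed subspace $\Xi\subset\ell^2$, a linear isometry $x\mapsto(\xi,y)$ of $\ell^2$ onto $\Xi\oplus\ell^2$, and a chain $\widetilde F$ such that*
$$\max\{2N(\xi),\ \|\xi\|/\kappa+F(y)\}\le\widetilde F(x)\le2N(\xi)+F(y).\tag{11}$$
*The isometry acts block by block, and $y_s$ is the inner product of the $s$-th block of $x$ with a unit vector.*

*Proof.* Index the coordinates by the pairs $t=(s,i)$, with $0\le i\le m_s$, in lexicographic order. Within one block, omitting the index $s$, put $z_0=x_0$, $\xi_0=0$ and
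$$z_i=qz_{i-1}+x_i/\kappa,\qquad\xi_i=qx_i-z_{i-1}/\kappa\qquad(1\le i\le m).$$
Set $y=z_m$. Each step is a plane rotation, so this defines the required isometry, with $\Xi=\{\xi:\xi_{s,0}=0\text{ for all }s\}$.

Let $\zeta_i=q^{i-m}z_i$. Then $\zeta_m=y$ and $\zeta_i-\zeta_{i-1}=q^{i-1-m}\xi_i/\kappa$. The Cauchy–Schwarz inequality gives
$$|\zeta_{s,i}-y_s|\le q^{-m_s}\|\xi\|,\tag{12}$$
and the left side is zero when $m_s=0$. For $t=(s,i)$ define
$$\varphi_t(x)=N_t(\xi)+F_s(y_1,\dots,y_{s-1},\zeta_{s,i}).$$
This is a convex function of the coordinates of $x$ up to $t$. Put
$$\widetilde F_t(x)=\max_{t'\le t}\max\{2N_{t'}(\xi),\varphi_{t'}(x)\},\qquad\widetilde F=\sup_t\widetilde F_t.$$
By (12),
$$\varphi_t(x)\le N(\xi)+\|\xi\|/(4\kappa^3)+F(y)\le2N(\xi)+F(y).$$
Also $\varphi_{(s,m_s)}(x)\to\|\xi\|/\kappa+F(y)$ as $s\to\infty$. This proves (11).

It remains to check the chain property. Let $x$ vanish from the index $t=(s,i)$ on, and let $t'>t$. We show that $N_{t'}(\xi)\le N_t(\xi)$ and $\varphi_{t'}(x)\le\varphi_t(x)$. Since $F$ is a chain,
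$$v:=F(y_1,\dots,y_{s-1},0,0,\dots)=F_s(y_1,\dots,y_{s-1},0).$$

If $i=0$, then $\xi$ and $\zeta$ vanish from $t$ on. So $N_{t'}(\xi)=N_t(\xi)$ and $\varphi_{t'}(x)\le N_t(\xi)+v=\varphi_t(x)$.

If $i\ge1$, then from $t$ on the numbers $|\xi_{s,j}|$ decrease by the factor $q$ at each step, and $\xi$ and $\zeta$ vanish on all later blocks. Thus (10) applies. Moreover, for $i\le j\le m_s$,
$$L_s|\zeta_{s,j}|\le L_sq^{-m_s}|z_{s,i-1}|=L_sq^{-m_s}\kappa|\xi_t|\le\frac{|\xi_t|}{4\kappa^2}.$$
This includes $\zeta_{s,m_s}=y_s$. Hence
$$\varphi_{t'}(x)\le N_{t'}(\xi)+v+\frac{|\xi_t|}{4\kappa^2}\le N_t(\xi)+v-\frac{|\xi_t|}{4\kappa^2}\le\varphi_t(x).\qquad\square$$

In the following converse of Theorem 3.1, a single function serves for all small $\varepsilon$.

**Theorem 4.3.** *Let $\kappa,\lambda\ge2$, and set*
$$L=30,\qquad r=R=1/\kappa,\qquad\beta=5,\qquad\mu=1/(25\lambda^2),\qquad\tau=1.$$
*There are $x^0\in H$ and $\varepsilon_0>0$ such that, for every deterministic method, some convex function $f$ and some oracle for it have the following properties.*

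a) *The function $f$ has a quadratic minimum $\bar x$ with these constants, and $f(x^0)-m_f\le\mu R^2/25$. Moreover $rB_V\subset\partial f(\bar x)\subset V$, and $\mathcal R_{\bar x}(h)\le\beta\|h\|^2$ for all $h\in H$.*

b) *For every $\varepsilon<\varepsilon_0$, none of the first $\frac1{20}\kappa^2\lambda^2\log^2(1/\varepsilon)$ queries is an $\varepsilon$-solution.*

*Proof.* Let $p$ and $N'_s$ be defined like $q$ and $N_s$, with $\lambda$ in place of $\kappa$. Put $a_s=p^{s-1}$ and $\bar y_s=a_s/\lambda$, so that $\|(\bar y_i)_{i\ge s}\|=a_s$. For $v\ge0$ let
$$\psi_s(v)=\max_{0\le a\le a_s}(2av-a^2).$$
This function is convex, nondecreasing and $2a_s$-Lipschitz. It satisfies $\psi_{s+1}\le\psi_s$ and $\min(v,a_s)^2\le\psi_s(v)\le v^2$. By (10), the functions
$$F_t(y)=\max_{s\le t}\psi_s(N'_s(y-\bar y))$$
define a chain $F$, with $F(y)\le4\|y-\bar y\|^2$. Each $F_t$ is $4a_s$-Lipschitz in $y_s$.

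Let $m_s$ be the largest integer $m\ge0$ such that $16\kappa^3a_s\le q^m$, or $0$ if there is none. Apply Lemma 4.2. By (9), the number $n_s$ of coordinates in the first $s$ blocks satisfies
$$n_s\ge\kappa^2\sum_{i\le s}\Big(\frac{i-1}{2\lambda^2}-\log(16\kappa^3)\Big)=\frac{\kappa^2s^2}{4\lambda^2}-O(s).\tag{13}$$
Let $\hat x\in\ell^2$ correspond to $(0,\bar y)$. Denote by $x^{\ge s}$ the part of $x$ in the blocks of index at least $s$, so that $\|\hat x^{\ge s}\|=a_s$. Put
$$G(x)=\sup_s\big(\|x^{\ge s}\|-a_s\big)_+^2\le\|x-\hat x\|^2.$$
This is a chain, with $G_t$ obtained by truncating $x$ after $t$ coordinates.

We claim that
$$F(y)+G(x)\ge\mu D^2\quad\text{whenever }D:=\|y-\bar y\|\le1.\tag{14}$$
For $D>0$, let $s$ be the first index with $a_s\le D/8$. Then $a_s\ge pD/8\ge D/10$. There are two cases.

- If $\|(y_i-\bar y_i)_{i\ge s}\|\ge D/2$, then $\|x^{\ge s}\|\ge D/2-a_s$, and so $G(x)\ge D^2/16$.
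- Otherwise $N'_s(y-\bar y)\ge D/(2\lambda)$, and so $F(y)\ge\min(D/(2\lambda),D/10)^2$.

In both cases (14) follows.

Choose $n$ so large that $\widetilde F+G$ is at most $\mu R^2/25$ at the truncation of $\hat x$ after $n$ coordinates. Fix orthonormal vectors $e_1,\dots,e_n$ and put $x^0=\sum_{i\le n}\hat x_ie_i$. Given a method, let $f$ be the function (8) associated with the chain $\widetilde F+G$, and put $\bar x=J^*\hat x$.

For $h\in H$, let $(\xi,\eta)$ correspond to $Jh$, and let $w=h-J^*Jh$. Set
$$V=\{h:\eta=0\},\qquad\sigma(h)=2N(\xi)+\|w\|.$$
Then $\|\Pi_Vh\|/\kappa\le\sigma(h)\le5\|\Pi_Vh\|$, and (11) gives
$$\sigma(h)\le f(\bar x+h)\le\sigma(h)+5\|h\|^2.$$
Thus $m_f=0$ and $\sigma_{\bar x}=\sigma$. This gives the assertions on $\partial f(\bar x)$ and on the remainder. Since $0\le f\le30$ on $B(\bar x,2)$, the subgradients on $B(\bar x,1)$ are bounded by $30$. For $\|h\|\le1/\kappa$, (11) and (14) give
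$$f(\bar x+h)\ge\|\Pi_Vh\|/\kappa+\mu\|\eta\|^2\ge\mu\|h\|^2.$$
This proves a).

If $t\le n_s-n$, then $Jx_t$ is supported on the first $s$ blocks, so $\|x_t-\bar x\|\ge p^s$. When $p^s\le R$, quadratic growth and convexity yield
$$f(x_t)\ge\mu p^{2s}\ge\mu e^{-2s/\lambda^2}.$$
Take the largest $s$ for which the last quantity exceeds $\varepsilon$. Then $s\sim\frac12\lambda^2\log(1/\varepsilon)$, and (13) gives
$$n_s-n\ge\big(\tfrac1{16}-o(1)\big)\kappa^2\lambda^2\log^2(1/\varepsilon).$$
The term $o(1)$ does not depend on the method, and b) follows. $\square$

The converse of Theorem 3.3 is obtained by iterating Lemma 4.2.

**Theorem 4.4.** *Let $k\ge1$, $\kappa\ge2$ and $0<\varepsilon<(32\kappa^3)^{-2k}$. For every deterministic method there is a convex $10$-Lipschitz function on $H$, with a minimizer of norm $1$ and of depth $k$ with constant $20\kappa\sqrt k$ on $H$, such that, for a suitable oracle, none of the first*
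$$\Big\lfloor\frac{\kappa^2}{2k}\log\frac1\varepsilon\Big\rfloor^k$$
*queries is an $\varepsilon$-solution. This function satisfies (2) with linear moduli.*

*Proof.* Let $m$ be the integer part in the statement, and put $\delta=q^m/(32\kappa^3)$. Let $\bar y_s=q^{s-1}/\kappa$, so that $\|\bar y\|=1$. By (10), $F^1(y)=N(y-\bar y)$ is a chain, with $F^1_t(y)=\max_{s\le t}N_s(y-\bar y)$.

We construct by induction chains $F^j$, unit vectors $\hat x^j$ and orthogonal decompositions of $\ell^2$ into $j$ subspaces such that
$$\frac1\kappa\sum_{i\le j}\delta^{i-1}\|h_i\|\le F^j(\hat x^j+h)\le4\sum_{i\le j}\delta^{i-1}\|h_i\|.\tag{15}$$
This holds for $j=1$ with $\hat x^1=\bar y$. Suppose it holds for $j$. The convex functions $F^j_t$ are majorized by $8\|\cdot-\hat x^j\|$, so they are $8$-Lipschitz. Hence Lemma 4.2 applies to $\delta F^j$, with all $m_s$ equal to $m$.

Let $F^{j+1}$ be the resulting chain, and let $\hat x^{j+1}$ correspond to $(0,\hat x^j)$. Take $\xi$ as the first component, followed by the $j$ components of $y$. Then (11) gives (15) for $j+1$.

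Apply Lemma 4.1 to $F^k$ with $n=0$. Transport the decomposition by $J^*$, adjoin $\ker J$ to its first subspace, and put $\bar x=J^*\hat x^k$. The function (8) satisfies
$$\frac1\kappa\sum_i\delta^{i-1}\|h_i\|\le f(\bar x+h)\le5\sum_i\delta^{i-1}\|h_i\|.$$
It is therefore $10$-Lipschitz, and Proposition 2.1 applies with $\Lambda=10\kappa$ and any $D$.

Each coordinate of the original chain $F^1$ corresponds to $(m+1)^{k-1}$ consecutive coordinates of $F^k$. For $t\le m^k$, the original coordinates of $x_t$ therefore vanish beyond the index $m$. Writing $x_t=\bar x+h$, we obtain $\|h_k\|\ge\|(\bar y_s)_{s>m}\|=q^m$. By (9),
$$f(x_t)-m_f\ge\frac{\delta^{k-1}q^m}\kappa\ge\delta^k\ge(32\kappa^3)^{-k}e^{-km/\kappa^2}>\varepsilon.\qquad\square$$

**Résumé substantiel en français.** On minimise une fonction convexe continue sur un espace de Hilbert à l'aide de ses seules valeurs et de sous-gradients. Les constantes numériques de la classe considérée sont connues.

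Supposons la croissance au moins quadratique et le reste conique au plus quadratique. Supposons aussi que le sous-différentiel au minimum soit un polytope, ou un voisinage de $0$ dans un sous-espace fermé. À partir d'un point initial assez bon, $O(\log^2(1/\varepsilon))$ appels donnent alors la précision $\varepsilon$, indépendamment de la dimension (théorème 3.1).

Pour une fonction de profondeur $k$ au sens de la définition 2, à sous-gradients bornés sur la boule considérée, $O(\log^k(1/\varepsilon))$ appels suffisent (théorème 3.3). En dimension infinie, aucune méthode déterministe n'améliore ces deux ordres de grandeur dans le pire des cas (théorèmes 4.3 et 4.4).
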